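\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\WAL}{\textsf{WAML}}
\newcommand{\FOL}{\textsf{FOL}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\SK}{\mathbb{K}}
\newcommand{\bis}{\mathrel{\underline{\leftrightarrow}}^{n}}
\newcommand{\lr}[1]{\langle #1\rangle}
\renewcommand{\phi}{\varphi}

\begin{document}
\title{Weakly Aggregative Modal Logic:\\ Short Proofs of Characterization\\
and Failure of Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Weakly Aggregative Modal Logic: Short Proofs}
\institute{}
\maketitle

\begin{abstract}
Liu, Wang and Ding showed that weakly aggregative modal logic (\WAL) is the
fragment of first-order logic invariant under $wa^n$-bisimulation, both over
all $n$-models and over finite ones. We give a short, self-contained proof
that uses no unraveling, no games and no locality theorem. It multiplies a
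model by a counter and reverses the sign of the counter in one induction on
formulas. A formula of quantifier rank $q$ receives a modal equivalent of
depth at most $2^q-1$, and the case $n=1$ is the van Benthem-Rosen theorem. We
also derive their second theorem, that the system $\SK_n$ lacks Craig
Interpolation for $n\geq 2$, from one example that is uniform in $n$.
\end{abstract}

\section{Introduction}

Picture a tall house with two staircases. They are mirror images of each
other, except that one leads out into the garden and the other ends at a wall.
You stand at the top of one of them, and a visitor tries to find out which by
pointing at a few steps. There are many more steps than the visitor can point
at, so a long stretch of floors between you and the ground is always left
untouched. Exchange the two staircases above that stretch, and the visitor will
notice nothing.

This observation is enough to determine the expressive power of
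\emph{Weakly Aggregative Modal Logic} (\WAL). In this logic a world sees
$n$-tuples of worlds, and $\Box\phi$ says that each of these tuples has a
member satisfying $\phi$. The corresponding systems $\SK_n$ come from Schotch
and Jennings \cite{SJ}, and Apostoli and Brown proved them complete \cite{AB}.
Liu, Wang and Ding \cite{LWD} introduced $wa^n$-bisimulations and established
two results:\footnote{See also the later article \cite{LDW}. Our comparisons
are with the text of \cite{LWD}.}
\begin{itemize}
\item a first-order formula is invariant under $wa^n$-bisimulation iff it is
equivalent to a \WAL\ formula, and the same holds over finite models;
\item for $n\geq 2$, the system $\SK_n$ lacks Craig Interpolation.
\end{itemize}

For ordinary Kripke models, the first result is due to van Benthem \cite{vB}
and, in the finite, to Rosen \cite{Rosen}. The simplest earlier proof we know
that covers both cases is Otto's \cite{Otto}. Given a formula of quantifier
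rank $q$, it pads a model with $q$ copies of itself and $q$ copies of a
truncation, plays an Ehrenfeucht-Fra\"{\i}ss\'e game while maintaining
isomorphisms between neighborhoods of the chosen points, and uses tree
unraveling to pass from locality to bounded bisimulation. Abramsky and Marsden
\cite{AM} generalize the padding step in their Workspace Lemma, and Takeda and
Yokoyama \cite{TY} formalize Otto's proof in weak arithmetic. The argument of
\cite{LWD} follows Otto as well. It needs a polyadic unraveling, a notion of
distance and compatible partial isomorphisms on neighborhoods of two sizes,
and it is presented there as a sketch.

We replace all of these by one construction, the product of the model with a
counter running from $-2^q$ to $2^q$. Its positive half behaves like the given
model, and its negative half like the given model cut off at depth $2^q-1$.
The halves are exchanged by the fixed map $t\mapsto -t$, so there are no spare
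copies to allocate and no isomorphisms to choose or extend. The induction only
has to keep track of an interval of integers.

Several ingredients are borrowed. The plan of comparing a model with a
truncation and the bound $2^q-1$ are Otto's. Arranging copies of a model in
layers is a standard device, and halving a gap at each quantifier is the
textbook argument for linear orders \cite{Libkin}. The consequence we draw
from Lemma~\ref{lem.mirror} is, apart from the bound, an instance of Gaifman
locality \cite{Gaifman}, although we prove it directly. What we contribute is
the signed counter, with the reflection argument that it makes possible. For
the second result, we observe that the example given in \cite{LWD} for $n=2$
can be adapted to every $n\geq 2$, so that no case distinction is needed.

Section~\ref{sec.pre} fixes the definitions. Section~\ref{sec.bis} proves the
characterization theorem, Section~\ref{sec.interp} treats interpolation, and
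Section~\ref{sec.con} concludes. No proof depends on a cited result.

\section{Preliminaries}\label{sec.pre}

Fix $n\geq 1$ and a nonempty set $\Phi$ of propositional letters.

\begin{definition}[Language and $n$-semantics]
The formulas of \WAL\ are given by
$$\phi::=p\mid\neg\phi\mid(\phi\land\phi)\mid\Box\phi\qquad(p\in\Phi),$$
with the usual abbreviations, including $\Diamond=\neg\Box\neg$. The
\emph{depth} of a formula is the nesting depth of $\Box$ in it. An
\emph{$n$-model} is a triple $\M=\lr{W,R,V}$ with $W\neq\emptyset$,
$R\subseteq W^{n+1}$ and $V:W\to\mathcal{P}(\Phi)$. Letters and Boolean
connectives are interpreted as usual, and
$$\M,w\models\Box\phi\quad\text{iff}\quad
\text{whenever $Rwu_1\dots u_n$, some $u_i$ satisfies $\phi$.}$$
\end{definition}

Thus $\Diamond\phi$ holds at $w$ iff there is a tuple $Rwu_1\dots u_n$ in
which every $u_i$ satisfies $\phi$. We write $\WAL^n$ for the language under
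this semantics.

\begin{definition}[The system $\SK_n$]
$\SK_n$ is the least set of formulas that contains the propositional
tautologies and the axiom
$$\mathtt{K}_n:\quad\Box p_0\land\dots\land\Box p_n\to
\Box\bigvee_{0\leq i<j\leq n}(p_i\land p_j),$$
and is closed under modus ponens, substitution, the rule $\mathtt{N}$ (from
$\phi$ infer $\Box\phi$) and the rule $\mathtt{RM}$ (from $\phi\to\psi$ infer
$\Box\phi\to\Box\psi$).
\end{definition}

The system is sound on $n$-frames $\lr{W,R}$: the axiom is valid by the
pigeonhole principle, and each rule preserves validity on a frame.

\section{Characterization via bisimulation}\label{sec.bis}

We begin with the notion of bisimulation from \cite{LWD}.

\begin{definition}[$wa^n$-bisimulation]
Let $\M=\lr{W,R,V}$ and $\N=\lr{W',R',V'}$ be $n$-models. A nonempty relation
$Z\subseteq W\times W'$ is a \emph{$wa^n$-bisimulation} if every pair $uZu'$
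satisfies:
\begin{description}
\item[inv] $V(u)=V'(u')$;
\item[forth] if $Ruu_1\dots u_n$, there is a tuple $R'u'u'_1\dots u'_n$ such
that each $u'_j$ has some $u_i$ with $u_iZu'_j$;
\item[back] if $R'u'u'_1\dots u'_n$, there is a tuple $Ruu_1\dots u_n$ such
that each $u_i$ has some $u'_j$ with $u_iZu'_j$.
\end{description}
We write $\M,w\bis\N,v$ if some $wa^n$-bisimulation links $w$ to $v$.
\end{definition}

\begin{proposition}\label{prop.inv}
If $\M,w\bis\N,v$, then $w$ and $v$ satisfy the same $\WAL^n$ formulas.
\end{proposition}
\begin{proof}
Use induction on formulas, for all pairs $uZu'$ at once. Only the modal step
needs comment. If a tuple witnesses $\Diamond\phi$ at $u$, then \textbf{forth}
gives a tuple at $u'$ all of whose members are linked to $\phi$-worlds, and so
satisfy $\phi$. The converse uses \textbf{back}.\qed
\end{proof}

Write $\M,w\equiv_k\N,v$, or just $w\equiv_k v$, if $w$ and $v$ agree on all
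formulas of depth at most $k$. When $\Phi$ is finite, there are only finitely
many such formulas up to equivalence. This follows by induction on $k$, since
each is a Boolean combination of letters and of formulas $\Box\phi$ with
$\phi$ of depth less than $k$. Hence, for finite $\Phi$, the relation
$\equiv_k$ has finitely many classes, and the class of $w$ is defined by a
formula $\chi^k_w$ of depth at most $k$: the conjunction of those
representatives that are true at $w$.

Let \FOL\ be first-order logic with equality, the relation symbol $R$, and a
unary predicate $P$ for each $p\in\Phi$.

\begin{definition}[Standard translation]
$ST_x$ sends $p$ to $Px$, commutes with the Boolean connectives, and sends
$\Box\phi$ to
$$\forall y_1\dots\forall y_n\,\bigl(Rxy_1\dots y_n\to
ST_{y_1}(\phi)\lor\dots\lor ST_{y_n}(\phi)\bigr).$$
\end{definition}

We identify a modal formula with its translation. The next example shows the
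counter that will take the place of unraveling.

\begin{example}\label{ex.counter}
Let a counter with values in $[-4,4]$ move towards $0$ and then stay there,
except that it is blocked at $-1$:
$$\begin{array}{ccccccccc}
4&\to&3&\to&2&\to&1&\to&0\circlearrowleft\\
-4&\to&-3&\to&-2&\to&-1&&
\end{array}$$
Move through a model, advancing the counter at each step. From $4$ you can go
on as far as the model allows, while from $-4$ you can take at most three
steps. Yet once the value $0$ is removed, the two rows are indistinguishable.
\end{example}

\begin{definition}[Counter model]
Fix $L\geq1$. Given $\M=\lr{W,R,V}$, let $\M^*=\lr{W^*,R^*,V^*}$, where
\begin{itemize}
\item $W^*=W\times\{-L,\dots,L\}$ and $V^*(u,t)=V(u)$;
\item $R^*$ consists of the tuples $\lr{(u,t),(u_1,t'),\dots,(u_n,t')}$ such
that
$$Ruu_1\dots u_n,\qquad t\neq-1,\qquad t'=t-\operatorname{sgn}(t).$$
\end{itemize}
Here $\operatorname{sgn}(0)=0$. The \emph{height} of $a=(u,t)$ is $|t|$, and
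its \emph{reflection} is $-a=(u,-t)$.
\end{definition}

Note that $\M^*$ is finite if $\M$ is.

\begin{proposition}\label{prop.halves}
Let $\M,w$ and $\N,v$ be pointed $n$-models.
\begin{enumerate}
\item $\M,w\bis\M^*,(w,L)$.
\item If $\Phi$ is finite and $w\equiv_{L-1}v$, then
$\M^*,(w,-L)\bis\N^*,(v,-L)$.
\end{enumerate}
\end{proposition}
\begin{proof}
For 1, link $u$ to $(u,t)$ for all $u\in W$ and $0\leq t\leq L$. The successor
tuples of $(u,t)$ are exactly those of $u$, labeled with $t'\geq0$.

For 2, link $(u,-k-1)$ in $\M^*$ to $(u',-k-1)$ in $\N^*$ whenever $0\leq k<L$
and $u\equiv_k u'$. Linked points satisfy the same letters. If $k=0$, neither
has a successor tuple. If $k>0$, a successor tuple of $(u,-k-1)$ has the form
$(u_1,-k),\dots,(u_n,-k)$ with $Ruu_1\dots u_n$. The formula
$$\Diamond(\chi^{k-1}_{u_1}\lor\dots\lor\chi^{k-1}_{u_n})$$
has depth at most $k$ and holds at $u$, so it holds at $u'$.\footnote{A
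formula of this shape appears in the Hennessy-Milner argument of \cite{LWD}.}
Thus there is a tuple $R'u'u'_1\dots u'_n$ in which each $u'_j$ is
$\equiv_{k-1}$-equivalent to some $u_i$. The tuple
$(u'_1,-k),\dots,(u'_n,-k)$ verifies \textbf{forth}, and \textbf{back} is
symmetric.\qed
\end{proof}

We can now state the characterization, in its classical and finite forms at
once.

\begin{theorem}\label{thm.char}
Let $n\geq1$, and let $\C$ be the class of all $n$-models or the class of all
finite $n$-models. A \FOL\ formula $\alpha(x)$ is invariant under $\bis$ over
$\C$ iff it is equivalent over $\C$ to a $\WAL^n$ formula. If $\alpha$ has
quantifier rank $q$, that formula can be chosen of depth at most $2^q-1$.
\end{theorem}

The one remaining step is to show that $\alpha$ cannot tell $(w,L)$ from
$(w,-L)$ when $L=2^q$. The following lemma says that the points above a wide
gap may be reflected while those below it stay in place.

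\begin{lemma}[Reflection]\label{lem.mirror}
Let $j,k\geq0$, and let $\beta(\bar x,\bar y)$ be a \FOL\ formula of
quantifier rank at most $k$. Let $\bar a$ and $\bar b$ be tuples in $\M^*$,
possibly empty, such that the members of $\bar a$ have height at least
$j+2^k$ and the members of $\bar b$ have height less than $j$. Then
$$\M^*\models\beta[\bar a,\bar b]\quad\text{iff}\quad
\M^*\models\beta[-\bar a,\bar b].$$
\end{lemma}
\begin{proof}
We use induction on $\beta$, for all $j,k,\bar a,\bar b$ at once. Reflection
is an involution and preserves heights, so in the atomic and existential cases
it is enough to argue from left to right. The Boolean cases are immediate.

Let $\beta$ be atomic and true of $\bar a,\bar b$. The heights of its
arguments then differ by at most $1$, whereas a member of $\bar a$ and a
member of $\bar b$ differ in height by at least $2$. So the arguments all come
from $\bar b$, in which case nothing changes, or all from $\bar a$. In the
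latter case they have positive height. Reflection preserves equality and the
unary predicates. It also preserves every $R^*$-tuple of points of positive
height, because such a tuple starts at a counter value $t$ with $|t|\geq2$,
and $(-t)'=-t'$.

Let $\beta=\exists z\,\gamma$, with witness $c$. Then $k\geq1$. Let
$m=j+2^{k-1}$ be the middle of the gap.
\begin{itemize}
\item If $c$ has height at least $m$, add it to $\bar a$. The induction
hypothesis for $\gamma$, with parameters $j$ and $k-1$, shows that $-c$ is a
witness for $\beta[-\bar a,\bar b]$.
\item If $c$ has height less than $m$, add it to $\bar b$. As
$m+2^{k-1}=j+2^k$, the induction hypothesis applies with parameters $m$ and
$k-1$, and shows that $c$ is a witness for $\beta[-\bar a,\bar b]$.\qed
\end{itemize}
\end{proof}

\begin{proof}[of Theorem \ref{thm.char}]
Modal formulas are invariant by Proposition~\ref{prop.inv}. Conversely, let
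$\alpha$ be invariant over $\C$ and of quantifier rank $q$, and put $L=2^q$.

We may assume that $\Phi$ is finite. Indeed, take a finite nonempty
$\Phi_0\subseteq\Phi$ containing the letters whose predicates occur in
$\alpha$. Models over $\Phi_0$ are models over $\Phi$ in which the other
letters are false everywhere, so $\alpha$ is invariant on them. An equivalence
between $\alpha$ and a modal formula over $\Phi_0$ is unaffected by the values
of the other letters.

For $\M\in\C$ we have $\M^*\in\C$. By Proposition~\ref{prop.halves}(1), and
then by Lemma~\ref{lem.mirror} with $j=0$, $k=q$ and $\bar b$ empty,
$$\M\models\alpha[w]\quad\text{iff}\quad\M^*\models\alpha[(w,L)]
\quad\text{iff}\quad\M^*\models\alpha[(w,-L)].$$
By Proposition~\ref{prop.halves}(2) and invariance, the last condition depends
only on the $\equiv_{L-1}$-class of $\M,w$. So $\alpha$ is equivalent over
$\C$ to
$$\bigvee\{\chi^{L-1}_w\mid\M\in\C,\ \M\models\alpha[w]\},$$
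a finite disjunction of formulas of depth at most $2^q-1$.\qed
\end{proof}

\begin{remark}
The proof uses nothing about $\C$ except that it is closed under
$\M\mapsto\M^*$ and under making letters false everywhere. The arity plays no
role in Lemma~\ref{lem.mirror}, because a tuple of any length meets at most
two adjacent heights.
\end{remark}

\section{Interpolation}\label{sec.interp}

In this section $n\geq2$ and $\Phi$ is infinite. A logic has the \emph{Craig
Interpolation Property} if for each of its theorems $\phi\to\psi$ there is a
formula $\gamma$, using only letters common to $\phi$ and $\psi$, such that
$\phi\to\gamma$ and $\gamma\to\psi$ are theorems. In \cite{LWD} this property
is refuted by one construction for $n=2$ and another for $n\geq3$. The
following example adapts the former so that it covers both.

\begin{example}\label{ex.cip}
Take distinct letters $p,s,r_1,\dots,r_n$. The formulas
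$\pi_i=p\land r_i\land\bigwedge_{j<i}\neg r_j$, for $1\leq i\leq n$, are
pairwise contradictory, and each implies $p$. Set
$$\phi=\Box\pi_1\land\dots\land\Box\pi_n,\qquad\psi=\Box(p\to s)\to\Box s.$$
Let $\M$ have the worlds $w,v,0,1,\dots,n$ and the three tuples
$$\lr{w,1,\dots,n},\qquad\lr{v,1,\dots,n},\qquad\lr{v,1,0,\dots,0}.$$
Make $p$ true exactly at $1,\dots,n$, each $r_i$ true exactly at $i$, and $s$
true exactly at $2$. Then $w\models\phi$, since $i\models\pi_i$. Also
$v\not\models\psi$: the formula $p\to s$ holds at $2$ and at $0$, so
$v\models\Box(p\to s)$, while the last tuple refutes $\Box s$.
\end{example}

\begin{theorem}\label{thm.cip}
For every $n\geq2$, $\SK_n$ lacks the Craig Interpolation Property.
\end{theorem}
\begin{proof}
Among the $n+1$ formulas $p\to s,\pi_1,\dots,\pi_n$, the conjunction of any
two tautologically implies $s$. So $\mathtt{K}_n$ and $\mathtt{RM}$ give
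$\SK_n\vdash\phi\to\psi$. By soundness, an interpolant would be true at $w$
and false at $v$, and it could contain no letter other than $p$.

Call a formula with no other letter a $p$-formula. The worlds $1,\dots,n$ all
satisfy $p$ and have no successor tuples, so they agree on all $p$-formulas.
Hence, for every $p$-formula $\gamma$,
$$w\models\Box\gamma\quad\text{iff}\quad 1\models\gamma
\quad\text{iff}\quad v\models\Box\gamma.$$
As $p$ is false at both $w$ and $v$, these two worlds agree on all
$p$-formulas. So there is no interpolant.\qed
\end{proof}

\begin{remark}
The proof applies to every extension of $\SK_n$ that is sound on $\M$. A small
change also covers $\SK_n\oplus\mathtt{T}$, where $\mathtt{T}$ is
$\Box p\to p$, a case left open in \cite{LWD}. Add the tuple $\lr{u,\dots,u}$
for every world $u$, which makes $\mathtt{T}$ valid on the frame. Let a new
letter $e$ be true exactly at $w$ and $v$, and replace each $\Box\theta$ in
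$\phi$ and $\psi$ by $\Box(e\lor\theta)$. As before, $\phi\to\psi$ is
derivable, $w\models\phi$ and $v\not\models\psi$. The worlds $1,\dots,n$ see
only themselves, so they agree on all formulas $\gamma$ in the common letters
$p,e$. For $u\in\{w,v\}$ we therefore have $u\models\Box\gamma$ iff
$u\models\gamma$ and $1\models\gamma$. By induction, $w$ and $v$ agree on all
such formulas, and again there is no interpolant.
\end{remark}

\section{Conclusion}\label{sec.con}

We have reproved both theorems of \cite{LWD} in full. The characterization,
over all $n$-models and over finite ones, comes down to one product
construction and one induction. The failure of interpolation for $n\geq2$
comes down to a model with three tuples.

Two questions are left aside here. First, the counter model does not preserve
frame conditions such as reflexivity or symmetry, and it would be interesting
to know which classes of frames admit a similar reflection. Second, our depth
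bound does not depend on $n$. A smaller bound for larger $n$ is conjectured in
\cite{LWD}, and we have not tried to determine the optimal one.

\begin{thebibliography}{99}

\bibitem{AM}
Abramsky, S., Marsden, D.: Comonadic semantics for hybrid logic and bounded
fragments. arXiv:2110.09844 (2021)

\bibitem{AB}
Apostoli, P., Brown, B.: A solution to the completeness problem for weakly
aggregative modal logic. Journal of Symbolic Logic \textbf{60}(3), 832--842
(1995)

\bibitem{vB}
van Benthem, J.: Modal Correspondence Theory. Ph.D. thesis, Universiteit van
Amsterdam (1976)

\bibitem{Gaifman}
Gaifman, H.: On local and non-local properties. In: Proceedings of the
Herbrand Symposium, Logic Colloquium '81, pp. 105--135. North-Holland (1982)

\bibitem{Libkin}
Libkin, L.: Elements of Finite Model Theory. Springer (2004)

\bibitem{LDW}
Liu, J., Ding, Y., Wang, Y.: Model theoretical aspects of weakly aggregative
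modal logic. Journal of Logic, Language and Information \textbf{31} (2022)

\bibitem{LWD}
Liu, J., Wang, Y., Ding, Y.: Weakly aggregative modal logic: characterization
and interpolation. arXiv:1803.10953 (2018)

\bibitem{Otto}
Otto, M.: Elementary proof of the van Benthem-Rosen characterisation theorem.
Technical Report 2342, Department of Mathematics, Technische Universit\"at
Darmstadt (2004)

\bibitem{Rosen}
Rosen, E.: Modal logic over finite structures. Journal of Logic, Language and
Information \textbf{6}, 427--439 (1997)

\bibitem{SJ}
Schotch, P.K., Jennings, R.E.: Modal logic and the theory of modal
aggregation. Philosophia \textbf{9}, 265--278 (1980)

\bibitem{TY}
Takeda, Y., Yokoyama, K.: Bisimulations in second-order arithmetic.
arXiv:2607.01970 (2026)

\end{thebibliography}
\end{document}
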